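# When Privacy Buys Accuracy: Sharp Rates for Collaborative Medical Prediction with Dishonest Doctors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative medical prediction platforms perturb a patient's query and swap the doctors' answers, and one usually asks how much accuracy this costs. We show that, once enough doctors lie, optimal accuracy requires hiding the query. We consider $m$ doctors with $n$ records each, bounded responses, a design density bounded above and below, and an $r$-Hölder regression function of $d$ variables. We assume that $m\le n^{2r/d}$ and that a fraction $\alpha\le 1/64$ of the doctors, chosen adaptively, may lie.

First, for $r<1$ and every mechanism that perturbs the query, the minimax risk equals, up to constants, the classical rate plus the expected score of the best attribute attack in an explicit guessing game. Second, for $r\le1$, tree-based perturbation and one swapped consultation per patient, we determine the minimax risk jointly in the tree depth and in the level $\gamma$ to which unlimited fake queries can extract a doctor's model, provided $\gamma\ge\max\{1/m,n^{-d/(2r+d)}\}$. Cells of volume $\gamma$ give the risk $(mn)^{-2r/(2r+d)}+\alpha^2/(n\gamma)$, and no mechanism has a better rate. The lower bounds allow interaction. The upper bounds use one round, with a synthesis step that is not claimed to be computationally efficient.

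## 1. Introduction

A collaborative medical prediction platform (CMPP) sends one patient's query to many doctors and combines their answers. Its promise is the accuracy of all their records together. Both sides have reasons to hesitate. A doctor may identify the patient from the query, which is an attribute attack (Sweeney 2002). The platform may copy a doctor's model by sending fake queries, which is a model extraction attack (Tramèr et al. 2016).

Lin, Liu and Wang (2025) proposed a defense for each side. Tree-based quasi-microaggregation (TQMA) releases only the cell of a binary partition that contains the query, and a swapping device separates answers from their authors. They argued that these defenses need not reduce accuracy. Their analysis assumes truthful answers, although unreliable doctors are one reason for protecting the query, and they list accountability for dishonest doctors as future work.

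Dishonesty changes the question. A group of liars can distort the regression function by only a limited total amount before its answers stand out. If it knows where the patient is, it spends the whole amount there. Otherwise it must spread the distortion thinly. Patient privacy therefore protects accuracy. Doctor privacy works the other way, because a platform recognizes a liar by seeing many of that doctor's answers together, and the same view allows extraction. We determine both effects up to constant factors.

### 1.1 Road-map and Our Approach

We first measure each kind of privacy by the success of the best attack, and then minimize the worst-case prediction error over protocols.

For the upper bounds, doctors report counts on small cubes, padded with dummy records when their models need protection. For an arbitrary mechanism, the cubes come from a Calderón–Zygmund decomposition of the conditional law of the query. Thus the platform smooths most where the liars would most expect the patient to be.

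For the lower bounds, we turn any attribute attack into an attack on accuracy. We also show that, if little can be extracted from each doctor, a few liars can erase the signal from an entire interactive consultation.

### 1.2 Related Work

Distributed regression with honest participants is well understood (Zhang et al. 2015, Chang et al. 2017), including under differential privacy (Cai et al. 2024). Qiao and Valiant (2018) and Yin et al. (2018) studied untrusted data holders in finite-dimensional problems, where the scale $\alpha^2/n$ already appears. Du et al. (2018) and Zhao and Wan (2023) studied nonparametric regression with corrupted individual records.

On the patient side, work on targeted poisoning assumes that the attacker knows the test point (Hanneke et al. 2022), while integrated risk corresponds to an attacker who knows nothing about it. Theorem 1 covers every intermediate state of knowledge in our model. A link between hidden queries and resistance to corruption is familiar from locally decodable codes (Katz and Trevisan 2000). We know of no earlier minimax characterization of this kind.

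On the doctor side, Cheu et al. (2021) and Acharya et al. (2021) showed that local privacy or communication limits amplify manipulation in noninteractive protocols. Allouah et al. (2023) and Ng et al. (2026) studied differential privacy together with corrupted participants. Our constraint is the success of an extraction attack, and our lower bound permits interaction. Feng et al. (2026) aggregate unlinkable model fragments robustly. Theorem 2 determines a rate-optimal fragment size in our setting. Borrowed proof techniques are credited where they are used.

### 1.3 Our Contributions

All results are under Assumptions 1 and 2 below.

- *Methodology development.* We give one-round platforms that tolerate dishonest doctors, one for arbitrary query mechanisms and one that also resists unlimited fake queries.
- *Theoretical novelty.* For $r<1$, Theorem 1 identifies the cost of dishonesty with the value of an attribute attack. For $r\le1$, one consultation per patient and extraction levels satisfying (2), Theorems 2 and 3 give the minimax rate under both privacy requirements and the rate gained by swapping.
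- *Management implication.* In that range, a deeper tree can harm both patient privacy and accuracy. A rate-optimal rule is to match the cell volume to the extraction level that the doctors accept.

### 1.4 Organization

Section 2 defines the model and the attacks. Section 3 describes the platforms, Section 4 states the theorems, and Section 5 gives an example. Section 6 concludes. Algorithms and proofs are in the appendices.

## 2. Privacy Issues of CMPP with Dishonest Doctors

Let $\mathbb I=[0,1)^d$. Doctor $j\in\{1,\dots,m\}$ holds records $D_j=\{(x_{ij},y_{ij})\}_{i=1}^n$. All $N=mn$ records are independent with law $P$ on $\mathbb I\times[-1,1]$. The patient's query $x$ is an independent draw from the marginal of $P$ on $\mathbb I$, and the target is $f_P(x)=E[Y\mid X=x]$. The norm $\|\cdot\|$ is Euclidean.

**Assumption 1.** The marginal has a density $\rho$ with $p_{\min}\le\rho\le p_{\max}$, and $|f_P(x)-f_P(x')|\le c_0\|x-x'\|^r$. Here $0<r\le1$, $c_0>0$ and $0<p_{\min}\le1\le p_{\max}$ are known.

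**Assumption 2.** We have $m\le n^{2r/d}$, and $\alpha\in(0,1/64]$ is known.

The case $\alpha<1/m$ is that of honest doctors. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,r,c_0,p_{\min},p_{\max}$. Put
$$\beta=\frac{2r}{2r+d},\qquad b=\frac{\alpha^2}{n}.$$
Call a number dyadic if it is an integer power of two. Let $h_*$ and $h_0$ be the smallest dyadic numbers that are at least $N^{-1/(2r+d)}$ and $n^{-1/(2r+d)}$, respectively. These are the natural bandwidths of the pooled data and of one doctor. Assumption 2 gives $nh_*^d\ge1$ and $m\le n^2$. A cube $Q$ has side $h_Q$, center $z_Q$ and volume $|Q|$.

A *mechanism* $\mathsf M$ is a randomized map from $x$ to a released query $\tilde x$, which everyone sees. TQMA($k$) releases the dyadic cube of side $2^{-k}$ that contains $x$. Its volume is $v=2^{-kd}$.

A *consultation* has a bounded number of steps. In each step the platform addresses one doctor, asks a question and receives an answer, both from countable sets. The platform may be randomized and adaptive. An honest answer is a function of $\tilde x$, the doctor's records and private seed, and that doctor's conversation so far in this consultation. Seeds are independent and are kept between consultations. At the end the platform returns a function $\hat f$, which the patient evaluates at $x$. A *protocol* $\Pi$ specifies all these rules, with one consultation per patient.

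With *swapping*, the platform addresses doctors by labels, assigned by a fresh hidden uniform permutation in each consultation. This idealizes the bounded swapping of Lin et al. (2025). Swapping is used unless we say otherwise.

An *adversary* knows $P$, $\tilde x$, the records and the messages, but has no further information about $x$. It may replace the answers of at most $\alpha m$ doctors, whom it may choose during the consultation after seeing their intended answers.

### 2.1 Privacy Preservation against Attribute Attacks

In a $\mu$-attribute attack, the attacker locates the patient to within distance $\mu$. We allow several guesses of different precisions.

**Definition 1 (attack value).** A *list* is a finite family of centers $z_i$ and radii $\mu_i>0$ with $\sum_i\mu_i^{2r+d}\le b$. Its score at $x$ is
$$\max\{\mu_i^{2r}:\|x-z_i\|_\infty<\mu_i\},$$
with $\max\varnothing=0$. For a probability measure $\nu$, let $A(\nu)$ be the supremum over lists of the $\nu$-average score. Define
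$$\mathrm{AT}(\mathsf M)=E\,A(\nu_{\tilde x}),$$
where $x$ is uniform on $\mathbb I$ and $\nu_{\tilde x}$ is its conditional law given $\tilde x$.

Lists with rational entries suffice, so nearly optimal lists can be chosen measurably. The quantity AT is a posterior vulnerability in the sense of Alvim et al. (2012). It involves no records and no estimator. We compute it when, as in Lin et al. (2025), only the quasi-identifiers are perturbed.

**Proposition 1.** *If $\mathsf M$ applies TQMA($k$) to $d'\le d$ coordinates and releases the others exactly, then*
$$\mathrm{AT}(\mathsf M)\asymp\min\big\{b^\beta,\ (2^{kd'}b)^{2r/(2r+d-d')}\big\}.$$

### 2.2 Privacy Preservation against Model Extraction Attacks

Let $\phi_Q(x)=(1-4\|x-z_Q\|^2/h_Q^2)_+$ be the Epanechnikov weight of $Q$. For dyadic $h\le1$, define a vector indexed by the dyadic cubes $Q\subseteq\mathbb I$ of side $h$:
$$Z_j^h=\Big(n^{-1/2}\sum_{i=1}^n\phi_Q(x_{ij})\big(y_{ij}-f_P(x_{ij})\big)\Big)_Q .$$
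The doctor's local average at $z_Q$ differs from its noise-free version by $\sqrt n\,Z^h_{j,Q}/\sum_i\phi_Q(x_{ij})$. Thus $Z_j^h$ records what the doctor's own outcomes contribute to the model.

**Definition 2 (extraction level).** An *extractor* may know $P$ and targets a doctor $j$. It runs any finite number of consultations with the honest doctors, choosing the released queries and questions freely. It is told the label of $j$ in the first consultation, or in every consultation if there is no swapping. It outputs a vector $\hat Z$. Define
$$\mathrm{EX}_h(\Pi)=\sup E\big[\|Z_j^h\|^2-\|Z_j^h-\hat Z\|^2\big],\qquad \mathrm{EX}(\Pi)=\max_{h_*\le h\le h_0}\mathrm{EX}_h(\Pi).$$
The supremum is over $P$, $j$ and extractors, and the maximum is over dyadic $h$.

Revealing one label reflects the fact that a platform can copy the author of a conversation without knowing the author's name. We have $E\|Z_j^h\|^2\le1$, and this expectation is of order one when the noise variance is bounded below. In that case the gain in Definition 2 is, up to a constant, the fraction of the variance that the extractor explains.

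## 3. A Distributed Learning Framework for Dishonest Doctors

### 3.1 Problem Formulation

The risk of a protocol is
$$\mathcal U(\mathsf M,\Pi)=\sup E\big(\hat f(x)-f_P(x)\big)^2,$$
where the supremum is over adversaries and laws satisfying Assumption 1. We study
$$\mathcal R(\mathsf M)=\inf_\Pi\mathcal U(\mathsf M,\Pi),\qquad \mathcal R(\mathsf M,\gamma)=\inf_{\Pi:\ \mathrm{EX}(\Pi)\le\gamma}\mathcal U(\mathsf M,\Pi).$$
We write $\mathcal R^{\rm ns}(\mathsf M,\gamma)$ for the second quantity when there is no swapping.

### 3.2 One-shot Platforms

In both platforms, each doctor rounds the responses to signs and reports how many of each sign fall in each of several cubes (Algorithm 1). The platform fits a Poisson model robustly to these vectors (Algorithm 2).

Platform A chooses the cubes from $\nu_{\tilde x}$ and works with any mechanism. Platform B uses TQMA, takes cubes of one side $h$ that cover the released cell, and adds dummy counts. Both are given in Algorithm 3. The dummy counts are drawn only once, so repeated queries cannot average them away. Swapping prevents reports on different regions from being joined.

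**Proposition 2.** *Let Assumptions 1 and 2 hold, let $1/m\le\gamma\le1$, and let $n$ exceed an absolute constant $n_0$. Then Platform B, with or without swapping, has $\mathrm{EX}_{h'}\le\gamma$ for every dyadic $h'\le1$.*

## 4. Theoretical Verifications

**Theorem 1 (arbitrary mechanisms).** *Let Assumptions 1 and 2 hold with $r<1$. Uniformly over all mechanisms $\mathsf M$,*
$$\mathcal R(\mathsf M)\asymp N^{-\beta}+\mathrm{AT}(\mathsf M).\tag{1}$$
*Platform A attains this rate. The lower bound holds even if the dishonest doctors are chosen in advance and only falsify their records.*

The pooled rate $N^{-\beta}$ is therefore attainable if and only if $\mathrm{AT}(\mathsf M)\lesssim N^{-\beta}$. In particular, accuracy certifies privacy. Suppose a platform attains the pooled rate. Applying (1) to a list with one entry shows that no rule based on $\tilde x$ locates the patient to within $b^{1/(2r+d)}$ with probability greater than $C(\alpha^2m)^{-\beta}$.

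At the other extreme, if $x$ is released exactly and $\alpha$ is a constant, the risk is of order $n^{-\beta}$. The whole collaboration then has the rate of one honest doctor.

We now protect the doctors as well. We assume
$$\max\{1/m,\ n^{-d/(2r+d)}\}\le\gamma\le1.\tag{2}$$
The first quantity is the fraction of one model's variance explained by the average of $m$ models. The second is, up to a constant, the share of one cube in a model of bandwidth $h_0$.

**Theorem 2 (both privacy requirements).** *Let Assumptions 1 and 2 and condition (2) hold. For every integer $k\ge0$, with $v=2^{-kd}$,*
$$\mathcal R(\mathrm{TQMA}(k),\gamma)\asymp\Big(\frac{1+v/\gamma}{N}\Big)^{\beta}+\min\Big\{\frac{\alpha^2}{nv},\Big(\frac{\alpha^2}{n}\Big)^{\beta}\Big\}+\frac{\alpha^2}{n\gamma}.\tag{3}$$
*For $n>n_0$, Platform B with a suitable $h$ attains this rate.*

The first term is sampling error. It grows when the cell is so large that a report on it must be heavily padded. The second is the cost of telling the liars where the patient is. The third is the cost of protecting honest doctors in the presence of dishonest ones.

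**Theorem 3 (the best mechanism and the value of swapping).** *Under the conditions of Theorem 2,*
$$\inf_{\mathsf M}\mathcal R(\mathsf M,\gamma)\asymp N^{-\beta}+\frac{\alpha^2}{n\gamma},\tag{4}$$
*and TQMA with $v\asymp\gamma$ attains this rate. Without swapping,*
$$\inf_k\mathcal R^{\rm ns}(\mathrm{TQMA}(k),\gamma)\asymp(\gamma N)^{-\beta}+\frac{\alpha^2}{n\gamma}.\tag{5}$$

Swapping thus removes the price of doctor privacy from the sampling term, but not from the dishonesty term. By (4), the pooled rate survives exactly when the number of liars satisfies
$$\alpha m\lesssim\sqrt{\gamma\,m\,N^{1-\beta}}.$$
For comparison, a platform that predicts at the cell midpoint has worst-case squared bias of order $2^{-2rk}$, so it needs $v\lesssim N^{\beta-1}$ for the pooled rate. At such depths, (3) shows that every protocol loses that rate once $\alpha m\gg\sqrt m$.

## 5. An Illustration

Take $r=1$, $d=2$, $m\asymp n^{1/2}$, $\alpha=1/64$ and $\gamma=n^{-1/4}$. One honest doctor has rate $n^{-1/2}$, and the pooled honest records have rate $n^{-3/4}$. Theorems 2 and 3 give the following rates.

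| Design | Best possible rate |
|---|---|
| Swapping, cells small enough for midpoint prediction | $n^{-1/2}$ |
| Swapping, a single cell | $n^{-5/8}$ |
| No swapping, best depth | $n^{-5/8}$ |
| Swapping, $v\asymp\gamma$ | $n^{-3/4}$ |

The last design keeps the pooled rate with a constant fraction of liars and a vanishing extraction level.

## 6. Conclusions and Extensions

In this model, the two privacy requirements act on accuracy in opposite directions. Hiding the patient limits the damage that liars can do, while hiding the doctors' models increases it.

Several questions remain. We give no efficient implementation of Algorithm 2 and do not treat $m>n^{2r/d}$. The lower bound in Theorem 1 uses $r<1$, although its upper bound also holds for $r=1$. The lower bound $\alpha^2/(n\gamma)$ uses adaptively chosen liars and one consultation per patient, and it does not cover a trusted or cryptographic aggregator. When $v>\gamma$, separate consultations on all subcells of volume about $\gamma$ would remove the factor $1+v/\gamma$ from (3). We have not determined what else several consultations can achieve.

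## Appendix A: Algorithms

**Algorithm 1: Padded counts.**

*Input:* a family $\mathcal C$ of disjoint dyadic cubes of side at least $h_*$, and $\tau\ge0$.

1. Doctor $j$ draws $n_j'\sim\mathrm{Poi}(n/8)$ and keeps the first $\min(n_j',n)$ records.
2. Each kept response $y$ is rounded to a random sign with mean $y$.
3. For each *type* $a=(Q,\pm)$ with $Q\in\mathcal C$, the doctor reports $M_{ja}$. This is the number of kept records in $Q$ with that sign, plus an independent $\mathrm{Poi}(\tau n|Q|)$ dummy count.

All random choices belong to the doctor's seed and are reused.

**Algorithm 2: Robust synthesis on $\mathcal C$.**

*Input:* the received vectors $\tilde M_1,\dots,\tilde M_m$, with malformed reports set to zero.

1. Put $K=2|\mathcal C|$, $S_{(Q,\pm)}=(p_{\max}+\tau)n|Q|$ and $t=\min\{1,\sqrt{m/K}\}$. For $u\in\mathbb R^K$, define
$$\hat\varphi(u)=\frac1m\sum_j\exp\Big(\mathrm i\sum_a\frac{u_a\tilde M_{ja}}{\sqrt{S_a}}\Big),\qquad \varphi_\lambda(u)=\exp\sum_a\lambda_a\big(e^{\mathrm iu_a/\sqrt{S_a}}-1\big).$$
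2. Let $\hat\lambda$ minimize, over $\prod_a[0,S_a]$, the lower semicontinuous function
$$\lambda\mapsto\sup_{0<\|u\|\le t}\big(|\hat\varphi(u)-\varphi_\lambda(u)|-2\alpha\big)_+\sqrt{t/\|u\|}.$$
3. On $Q$, output the value $\hat f_Q$ obtained by clipping to $[-1,1]$ the ratio
$$\frac{\hat\lambda_{Q,+}-\hat\lambda_{Q,-}}{\max\{\hat\lambda_{Q,+}+\hat\lambda_{Q,-}-2\tau n|Q|,\ p_{\min}n|Q|/8\}}.$$

**Algorithm 3: The platforms.**

*Platform A.* Put $\nu=\nu_{\tilde x}$. Let $\ell$ be the largest dyadic number with $\ell^{2r+d}\le b$, and set $\Lambda=2A(\nu)/\ell^{2r+d}$. Call a dyadic cube of side at least $h_*$ *heavy* if $\nu(Q)>\Lambda|Q|$. Partition $\mathbb I$ into the maximal heavy cubes and the remaining cubes of side $h_*$. Run Algorithm 1 on this partition with $\tau=0$. Run Algorithm 2 separately on each nonempty group
$$\mathcal C_l=\{Q\text{ in the partition}:\ 2^{d-l-1}\Lambda<\nu(Q)/|Q|\le2^{d-l}\Lambda\},\qquad l\ge0.$$

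*Platform B.* Fix a dyadic $h\in[h_*,1]$ and put $w=\max\{v,h^d\}$. Call the dyadic cubes of volume $w$ *regions*. Run Algorithms 1 and 2 on the cubes of side $h$ in the region containing the released cell. Take $\tau=p_{\max}^2(w+1/m)/\gamma$ with swapping, and $\tau=p_{\max}/\gamma$ without it.

Both platforms output zero wherever no value has been assigned.

## Appendix B: Proofs of Theoretical Results

We begin with three lemmas. Characteristic functions were used for robust mean estimation by Bahmani (2021). The weight $\sqrt{t/\|u\|}$ gives a bound in expectation for all $m$ and $K$.

**Lemma 1.** *Let $M_{ja}\sim\mathrm{Poi}(\lambda_a)$ be independent for $j\le m$ and $a\le K$, where $0\le\lambda_a\le S_a$ and $S_a\ge1$. Suppose at most $\alpha m$ vectors $M_j$ are altered, with $\alpha\le1/64$. Then step 2 of Algorithm 2 gives*
$$E\sum_a\frac{(\hat\lambda_a-\lambda_a)^2}{S_a}\lesssim\frac Km+\alpha^2 .$$

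**Proof.** Put $\bar M_{ja}=(M_{ja}-\lambda_a)/\sqrt{S_a}$ and
$$G(u)=\Big|\frac1m\sum_je^{\mathrm i\langle u,\bar M_j\rangle}-Ee^{\mathrm i\langle u,\bar M_1\rangle}\Big|,\qquad \xi=\sup_{0<\|u\|\le t}G(u)\sqrt{t/\|u\|}.$$
For independent random signs $\varepsilon_j$,
$$E\Big(\sum_j\varepsilon_j\bar M_{ja}\Big)^4=\frac{m\lambda_a+3m^2\lambda_a^2}{S_a^2}\le4m^2 .$$
Hence $E\|m^{-1}\sum_j\varepsilon_j\bar M_j\|^4\le4K^2/m^2$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) to the 1-Lipschitz functions $\sin$ and $\cos-1$. Each step costs a factor of at most two in $L^4$, so
$$\Big\|\sup_{\|u\|\le s}G(u)\Big\|_{L^4}\le8s\sqrt{2K/m}.$$
Summing over the shells $2^{-l-1}t<\|u\|\le2^{-l}t$ gives $\|\xi\|_{L^4}\lesssim t\sqrt{K/m}\le1$.

The alterations change $\hat\varphi$ by at most $2\alpha$. The criterion is therefore at most $\xi$ at $\lambda$, and hence also at $\hat\lambda$. It follows that
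$$|\varphi_{\hat\lambda}(u)-\varphi_\lambda(u)|\le4\alpha+2\xi\sqrt{\|u\|/t}\qquad(\|u\|\le t).\tag{6}$$

Let $\Delta_a=(\hat\lambda_a-\lambda_a)/\sqrt{S_a}$, and let $\Delta$ be the norm of this vector, which we may assume is positive. Take $s=\min\{t,1/\Delta\}$ and $u_a=s\Delta_a/\Delta$. Then $\varphi_{\hat\lambda}(u)=e^z\varphi_\lambda(u)$, where
$$z=\sum_a\sqrt{S_a}\,\Delta_a\big(e^{\mathrm iu_a/\sqrt{S_a}}-1\big),\qquad |z|\le s\Delta\le1,\qquad \operatorname{Im}z\ge\tfrac56s\Delta .$$
The last inequality uses $|u_a|/\sqrt{S_a}\le1$. Since $|\varphi_\lambda(u)|\ge e^{-1/2}$ and $|e^z-1|\ge|z|/4$ for $|z|\le1$, the left side of (6) is at least $s\Delta/8$.

If $t\Delta\le1$, this gives $t\Delta\le32\alpha+16\xi$. Otherwise $1/8\le1/16+2\xi/\sqrt{t\Delta}$, so $t\Delta\le1024\xi^2$. Thus $E(t\Delta)^2\lesssim\alpha^2+t^2K/m$. Dividing by $t^2$ proves the lemma. $\square$

Let $\Omega$ be the event that $n_j'\le n$ for all $j$. The Poisson Chernoff bound and $m\le n^2$ give
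$$\Pr(\Omega^c)\le me^{-n}\lesssim1/N.\tag{7}$$
In the *ideal experiment*, each doctor has an infinite independent sample and keeps its first $n_j'$ records. The ideal and real reports agree on $\Omega$.

**Lemma 2.** *Put $\bar f_Q=E[Y\mid X\in Q]$. Against every adversary, Algorithms 1 and 2 satisfy*
$$E\Big[1_\Omega\sum_{Q\in\mathcal C}|Q|(\hat f_Q-\bar f_Q)^2\Big]\lesssim\frac{1+\tau}{n}\Big(\frac{|\mathcal C|}{m}+\alpha^2\Big).$$

**Proof.** The ideal counts are independent Poisson variables with means
$$\lambda_{Q,\pm}=\frac n8\rho(Q)\frac{1\pm\bar f_Q}{2}+\tau n|Q|\le S_{(Q,\pm)},$$
and $S_{(Q,\pm)}\ge nh_*^d\ge1$. At the true $\lambda$, the ratio in step 3 equals $\bar f_Q\in[-1,1]$. Its denominator is always at least $p_{\min}n|Q|/8$. Consequently
$$|\hat f_Q-\bar f_Q|\le\frac{16}{p_{\min}n|Q|}\sum_\pm|\hat\lambda_{Q,\pm}-\lambda_{Q,\pm}|.$$
Square, multiply by $|Q|$, sum, and apply Lemma 1 in the ideal experiment. $\square$

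For a conversation $\pi=(q_1,a_1,\dots,q_s,a_s)$, let $p(\pi)$ be the probability that a doctor gives these answers when asked these questions. We call $p$ the doctor's *behavior*. It satisfies $p(\varnothing)=1$ and $\sum_ap(\pi qa)=p(\pi)$ for every question $q$. A *questioner* is a randomized rule, with randomness independent of the doctor, that chooses the questions and stops within a bounded number of steps.

The next lemma replaces maximal coupling when future questions are unknown. Running extrema of likelihood ratios were used similarly by Maurer and Pietrzak (2004), and the entropy form of Doob's inequality appears in Harremoës (2008).

**Lemma 3.** *Let $p$ and $\bar p$ be behaviors with the same support and bounded ratio $L=p/\bar p$. A doctor with honest behavior $p$ has a strategy whose behavior is exactly $\bar p$ and which, against any questioner, ever departs from the honest answers with probability at most $2(\bar E[L\log L])^{1/2}$. Here $L$ is evaluated at the final conversation, and $\bar E$ refers to that questioner facing $\bar p$.*

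**Proof.** Let $L^*(\pi)\ge1$ be the maximum of $L$ over all prefixes of $\pi$. Put $g=p/L^*$ and $e=\bar p-g\ge0$, with both zero off the support.

The doctor draws $\zeta$ uniformly from $(0,1)$ and sends honest answers as long as the resulting conversation has $L^*\le1/\zeta$. From the first step at which this would fail, the doctor answers $q$ after $\pi$ by $a$ with probability proportional to $e(\pi qa)$.

The probability of producing $\pi$ without departing is $g(\pi)$. Suppose inductively that the total probability of $\pi$ is $\bar p(\pi)$. The probability of producing $\pi$ and then answering $q$ by the second rule is
$$\bar p(\pi)-\sum_ag(\pi qa)=\sum_ae(\pi qa).$$
So $\pi qa$ has total probability $g(\pi qa)+e(\pi qa)=\bar p(\pi qa)$, as required.

Under $\bar p$, the successive values of $L$ form a martingale starting at one. The probability of departing is
$$\bar E[1-L/L^*]\le\bar E[L^*-L]=\bar EL^*-1=:y.$$
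Integrate Doob's inequality $\bar P(L^*\ge s)\le s^{-1}\bar E[L1_{L^*\ge s}]$ over $s\ge1$, and then apply Jensen's inequality under the measure $L\,d\bar P$. This gives
$$y\le\bar E[L\log L^*]\le\bar E[L\log L]+\log(1+y).$$
Finally, $y-\log(1+y)\ge\min\{y,1\}^2/4$. $\square$

These tools give a lower bound at each bandwidth.

**Proposition 3.** *Let $h\le1$ be dyadic.*

*(i) For every mechanism and protocol,*
$$\mathcal U\gtrsim\min\Big\{h^{2r},\ \frac1{Nh^d}+\frac{\alpha^2}{n\,\mathrm{EX}_h}\Big\}.$$

*(ii) Under TQMA($k$), put $w=\max\{v,h^d\}$ and $J=w/h^d$. Then*
$$\mathcal U\gtrsim\min\Big\{h^{2r},\ \frac1{n\Gamma}\Big(\frac Jm+\alpha^2\Big)\Big\},$$
*where $\Gamma=\min\{w,\mathrm{EX}_h\}$ with swapping and $\Gamma=w\,\mathrm{EX}_h$ without it.*

**Proof.** *Step 1: a family of laws.* Let $\theta_Q$ be independent and uniform on $[-\delta,\delta]$, for the dyadic cubes of side $h$. Under $P_\theta$, let $X$ be uniform and let $Y\in\{\pm1\}$ have conditional mean
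$$f_\theta=\tanh\Big(\sum_Q\theta_Q\phi_Q\Big).$$
This function is bounded by $\delta$ and is $4\delta/h$-Lipschitz. Assumption 1 therefore holds if $\delta\le\min\{1/2,c_0h^r/4\}$.

The score of $D_j$ with respect to $\theta$ is exactly $\sqrt nZ_j^h$. Hence the honest behavior $p_{j,\theta}$, for a given $\tilde x$, satisfies
$$\nabla_\theta\log p_{j,\theta}(\pi)=\sqrt n\,E_\theta[Z_j^h\mid\pi].\tag{8}$$
This is the conditional-score identity used by Barnes et al. (2020). The support of $p_{j,\theta}$ does not depend on $\theta$, and the ratios between these behaviors are bounded.

Let $Q(x)$ be the cube containing $x$, and let $\kappa$ be the volume of a Euclidean ball of radius $1/4$. With probability $\kappa$ we have $\phi_{Q(x)}(x)\ge3/4$. Then $f_\theta(x)$ has slope at least $1/2$ in $\theta_{Q(x)}$. So if $\hat f(x)$ and $\theta_{Q(x)}$ are independent given $x$, then
$$\Pr\big(|\hat f(x)-f_\theta(x)|\ge\delta/4\big)\ge\kappa/2.$$
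To prove $\mathcal U\gtrsim\delta^2$, it thus suffices to bring the joint law of $(x,\theta_{Q(x)},\hat f(x))$ within total variation distance $\kappa/4$ of such a law.

*Step 2: what one conversation reveals.* In case (ii), let $W$ be the dyadic cube of volume $w$ containing $x$. It is determined by $\tilde x$. In case (i), put $W=\mathbb I$ and $\Gamma=\mathrm{EX}_h$. A subscript $W$ selects the coordinates with $Q\subseteq W$, and $-W$ selects the others. Define
$$F_j(\theta,\tilde x)=\sup_{\text{questioners}}E\big\|E_\theta[Z^h_{j,W}\mid\pi]\big\|^2 .$$
We claim that, for all $j$ and $\theta$,
$$E_{\tilde x}F_j(\theta,\tilde x)\le\Gamma.\tag{9}$$
An extractor can run any questioner in its first consultation and output this conditional mean, extended by zeros. Its gain is the displayed expectation. Thus $F_j\le\mathrm{EX}_h$. In case (ii) we also have $F_j\le E\|Z^h_{j,W}\|^2\le w$.

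Without swapping, the extractor can do this in each of the $1/w$ cubes $W$, releasing a uniformly chosen cell of each. The gains add, so $w^{-1}E_{\tilde x}F_j\le\mathrm{EX}_h$. This proves (9).

The uniform law on $[-\delta,\delta]$ is a $\delta$-Lipschitz image of the standard Gaussian law. The Gaussian logarithmic Sobolev inequality (Gross 1975) therefore gives, for smooth positive $L$ with $E_{\theta_W}L=1$,
$$E_{\theta_W}[L\log L]\le\frac{\delta^2}{2}E_{\theta_W}\big[L\|\nabla_W\log L\|^2\big].\tag{10}$$
This way of bounding information follows Aras et al. (2019).

*Step 3: the dishonesty term.* Fix $\tilde x$ and $\theta_{-W}$, and put $\bar p_j=E_{\theta_W}p_{j,\theta}$. Let every doctor independently use Lemma 3 to turn $p_{j,\theta}$ into $\bar p_j$. The transcript, even with the labels revealed, is now independent of $\theta_W$.

Doctor $j$ faces the questioner formed by the platform and the other behaviors $\bar p_l$. This questioner does not depend on $\theta_W$. For each conversation, apply (10) to $L=p_{j,\theta}/\bar p_j$. Weighting by $L$ restores the honest behavior of doctor $j$. So (8) and (9) show that the average of $\bar E[L\log L]$ over $\theta$ and $\tilde x$ is at most $\delta^2n\Gamma/2$.

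By Lemma 3 and Jensen's inequality, the expected number of departing doctors is at most $m\delta\sqrt{2n\Gamma}$. Let the adversary follow these strategies, but stop interfering if its budget would be exceeded. By Markov's inequality, this happens with probability at most $\delta\sqrt{2n\Gamma}/\alpha$. Step 1 now gives
$$\mathcal U\gtrsim\min\{h^{2r},\alpha^2/(n\Gamma)\}.$$

*Step 4: the sampling term.* Let all doctors be honest, and put $I^*=I(\theta_{Q(x)};\hat f(x)\mid x)$. By Pinsker's inequality and Step 1, $\mathcal U\gtrsim\delta^2$ whenever $I^*\le\kappa^2/8$.

Apply (10) in the single coordinate $\theta_Q$ to the likelihood of all records. Their Fisher information in this coordinate is at most $Nh^d$, so $I^*\le\delta^2Nh^d/2$. Together with Step 3, this proves (i).

For (ii), let $T$ be the transcript together with the labels and the platform's seed. Its likelihood is proportional to $\prod_jp_{j,\theta}(\pi_j)$. The $m$ scores in (8) are martingales along the consultation. Only one of them moves at each step, so they are orthogonal. By (8), (9) and (10),
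$$I(\theta_W;T\mid\tilde x,\theta_{-W})\le\delta^2N\Gamma/2 .$$
Given $\tilde x$, the query $x$ is independent of $(\theta,T)$, and $Q(x)$ is uniform among the $J$ cubes of $W$. Since the coordinates of $\theta$ are independent, $I^*\le\delta^2N\Gamma/(2J)$. Hence $\mathcal U\gtrsim\min\{h^{2r},J/(N\Gamma)\}$. Together with Step 3, this proves (ii). $\square$

**Proof of Proposition 1.** Every score is at most $b^\beta$. Put $\mu=(2^{kd'}b)^{1/(2r+d-d')}$.

If $b^{1/(2r+d)}\ge2^{-k}$, one entry of radius $b^{1/(2r+d)}$ covers the support of $\nu_{\tilde x}$. Then $\mathrm{AT}=b^\beta\le\mu^{2r}$.

Otherwise $\mu\le b^{1/(2r+d)}<2^{-k}$. The support is a $d'$-dimensional cube, which is covered by at most $(2^{-k}/\mu)^{d'}$ entries of radius $\mu$. Their total cost is at most $b$, so $\mathrm{AT}\ge\mu^{2r}$. Conversely, entries of radius at most $\mu$ score at most $\mu^{2r}$, and the others contribute at most
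$$\sum_{\mu_i>\mu}(2^{k+1}\mu_i)^{d'}\mu_i^{2r}\le2^{(k+1)d'}\mu^{d'-d}b=2^{d'}\mu^{2r}.\qquad\square$$

**Proof of Proposition 2.** Let $\psi(x,y)=(\phi_{Q'}(x)(y-f_P(x)))_{Q'}$, indexed by the cubes of side $h'$. Then $E\psi=0$ and $\|\psi\|\le2$.

First consider the ideal experiment, with target $Z'=n^{-1/2}\sum_{i\le n_j'}\psi(x_{ij},y_{ij})$. Let $a$ range over the types of all cubes of side $h$ in $\mathbb I$. Write $\lambda_a=\lambda_a^0+\tau nh^d$, where $\lambda_a^0$ is the mean number of real records of type $a$. Put $\psi_a=E[\psi\mid\text{type }a]$. Then $\sum_a\lambda_a^0\psi_a=0$ and $\lambda_a^0/\lambda_a\le p_{\max}/(8\tau)$. By Poisson thinning,
$$E[Z'\mid\text{all counts of all doctors}]=n^{-1/2}\sum_a\frac{\lambda_a^0}{\lambda_a}\psi_a(M_{ja}-\lambda_a).\tag{11}$$

Condition on the region $W_1$ of the first consultation, which is chosen independently of the records. With swapping, the extractor's view can be simulated from doctor $j$'s report on $W_1$ and the unordered reports on every region. Reports are independent across doctors and regions, and identically distributed across doctors. Conditioning (11) on this information therefore replaces $M_{ja}$ by $m^{-1}\sum_lM_{la}$ for types outside $W_1$.

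The gain is at most the second moment of this conditional mean, which is at most
$$\frac4n\cdot\frac{p_{\max}}{8\tau}\Big(\sum_{a\text{ in }W_1}\lambda_a^0+\frac1m\sum_a\lambda_a^0\Big)\le\frac{p_{\max}^2(w+1/m)}{16\tau}=\frac\gamma{16}.$$
Without swapping, the second moment of (11) itself is at most $p_{\max}/(16\tau)=\gamma/16$.

Now return to the real experiment. Unused records have conditional mean zero given the view, so we may omit them from $Z_j^{h'}$ in the gain $E[2\langle\hat Z,Z_j^{h'}\rangle-\|\hat Z\|^2]$. Since $\|Z_j^{h'}\|\le2\sqrt n$, we may also assume $\|\hat Z\|\le2\sqrt n$. The real and ideal integrands agree on $\Omega$. Off $\Omega$, the real one is at most $4n$ and the ideal one is at least $-4n-8n_j'$. By (7) and the Cauchy–Schwarz inequality, the real gain exceeds the ideal gain by at most $Cn^2e^{-n/2}$, with $C$ absolute. For $n>n_0$, this is at most $n^{-2}/2\le\gamma/2$. $\square$

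**Proof of Theorem 1.** *Upper bound.* Fix $\tilde x$, use the notation of Platform A, and write $A=A(\nu)$. A family of disjoint cubes with $\sum h_Q^{2r+d}\le b$ gives the list $(z_Q,h_Q)$. Every such family therefore satisfies
$$\sum_Q\nu(Q)h_Q^{2r}\le A.\tag{12}$$
In particular, a cube of side $\ell$ has $\nu(Q)/|Q|\le\Lambda/2$. By averaging, so does every larger dyadic cube. Heavy cubes thus have side at most $\ell/2$. The parent of a maximal heavy cube is not heavy, so every cube of the partition satisfies $\nu(Q)\le2^d\Lambda|Q|$. Hence the groups $\mathcal C_l$ contain every cube of the partition with positive $\nu$-mass.

We claim that the maximal heavy cubes satisfy $\sum h_Q^{2r+d}\le\ell^{2r+d}$. Each term is at most $\ell^{2r+d}/2$. If the claim failed, some subfamily would have its sum in $[\ell^{2r+d}/2,\ell^{2r+d}]$. For that subfamily,
$$\sum\nu(Q)h_Q^{2r}>\Lambda\sum h_Q^{2r+d}\ge A,$$
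which contradicts (12). So (12) applies to all maximal heavy cubes together, and the squared bias satisfies
$$\sum_Q\int_Q(\bar f_Q-f_P)^2\,d\nu\lesssim h_*^{2r}+A.$$

Lemma 2, applied to each group, gives
$$E\Big[1_\Omega\sum_Q\nu(Q)(\hat f_Q-\bar f_Q)^2\Big]\lesssim\sum_{l\ge0}\frac{2^{-l}\Lambda}{n}\Big(\frac{|\mathcal C_l|}{m}+\alpha^2\Big)\lesssim\frac1N\sum_Q\frac{\nu(Q)}{|Q|}+\Lambda b\lesssim\frac1{Nh_*^d}+A.$$
The output is independent of $x$ given $\tilde x$. The law of $(x,\tilde x)$ is at most $p_{\max}$ times its law for uniform $x$. Averaging over $\tilde x$ and using (7) proves the upper bound.

*Lower bound.* Proposition 3(i) with $h=h_*$ gives the term $N^{-\beta}$. For the other term, fix any measurable choice of a list for each $\tilde x$.

Translate the dyadic grids of $\mathbb R^d$ with sides $8,4,2,1,\frac12,\dots$ by one common uniform vector in $[0,8)^d$. Attach independent random signs $\sigma_Q$ to all their cubes, and put
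$$f=\eta\sum_Q\sigma_Qh_Q^r\phi_Q .$$
Since $0<r<1$, we have $\|f\|_\infty\lesssim\eta$ and
$$|f(y)-f(y')|\le\eta\sum_h\min\{2h^r,4h^{r-1}\|y-y'\|\}\lesssim\eta\|y-y'\|^r .$$
Take $X$ uniform and $Y\in\{\pm1\}$ with conditional mean $f$. For a small constant $\eta$, Assumption 1 holds and $|f|\le1/2$.

For each list entry, take the grid cube that contains $z_i$ and has side $h_i\in[8\mu_i,16\mu_i)$. Let $\mathcal Q$ be the set of these cubes, and put
$$g=\eta\sum_{Q\in\mathcal Q}\sigma_Qh_Q^r\phi_Q,\qquad f'=f-2g .$$
Thus $f'$ is obtained by reversing the signs in $\mathcal Q$. A point lies in at most one cube of each side. Summing a geometric series gives $g(y)^2\lesssim\eta^2\sum_{Q\in\mathcal Q}h_Q^{2r}1_Q(y)$, and so $\int g^2\lesssim\eta^2b$.

Let $R$ and $R'$ be the laws of one doctor's records under $f$ and $f'$. Their Kullback–Leibler divergence is at most $Cn\int g^2\lesssim\eta^2\alpha^2$. For small $\eta$, their total variation distance $\epsilon'$ is therefore at most $\epsilon:=\alpha/4$.

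We now use the standard contamination argument (Chen et al. 2018). The probability measure $R^*=\max\{R,R'\}/(1+\epsilon')$ dominates both $(1-\epsilon)R$ and $(1-\epsilon)R'$. Mark each doctor in advance, independently with probability $\epsilon$. A marked doctor follows the protocol on false records drawn from $(R^*-(1-\epsilon)R)/\epsilon$. The records used by the doctors are then independent with law $R^*$, which is symmetric in $f$ and $f'$.

Condition on $x$, $\tilde x$, the translation and the unordered pair $\{f,f'\}$. Each member of the pair is equally likely to be the truth, and the output has the same law under both. So the error is at least $|g(x)|$ with probability at least $1/2$. If more than $\alpha m$ doctors are marked, let the adversary do nothing. By Markov's inequality this has probability at most $1/4$. Hence $\mathcal U\ge Eg(x)^2/4$.

Averaging over the signs gives
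$$Eg(x)^2=\eta^2E\sum_{Q\in\mathcal Q}h_Q^{2r}\phi_Q(x)^2 .$$
Given $(x,\tilde x)$ with a positive score, let entry $i$ attain it. With probability $\kappa$ over the translation, $x$ lies within $h_i/4$ of the center of its cube of side $h_i$. That cube then contains $z_i$, so it belongs to $\mathcal Q$, and its weight at $x$ is at least $3/4$. Thus $Eg(x)^2$ is at least a constant times the expected score. Taking the supremum over lists proves (1). $\square$

**Proof of Theorem 2.** With $w=\max\{v,h^d\}$, put
$$\Psi(h)=\frac1n\Big(\frac1w+\frac1\gamma\Big)\Big(\frac{w}{mh^d}+\alpha^2\Big).$$
For every dyadic $h\in[h_*,h_0]$, we claim that
$$\min\{h^{2r},\Psi(h)\}\lesssim\mathcal R(\mathrm{TQMA}(k),\gamma)\lesssim h^{2r}+\Psi(h).\tag{13}$$
The left inequality is Proposition 3(ii).

For the right inequality, first let $n\le n_0$. Then $N$ is bounded, and silent doctors with $\hat f=0$ suffice. If $n>n_0$, Platform B is admissible by Proposition 2. Its squared bias is $O(h^{2r})$. Given $\tilde x$, each cube $Q$ of the region contains $x$ with probability at most $C|Q|/w$. Also $1+\tau\lesssim1+w/\gamma$, because $\gamma\ge1/m$. Lemma 2 and (7) now give the claim.

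For $h\le h_0$, condition (2) gives $h^d\lesssim\gamma$. Expanding the product therefore yields
$$\Psi(h)\asymp\frac{1+v/\gamma}{Nh^d}+\frac{b}{\max\{v,h^d\}}+\frac b\gamma .$$
Each of these three terms is nonincreasing in $h$ and changes by a bounded factor when $h$ doubles. The $i$th term equals $h^{2r}$ at the point $h_i$ for which $h_i^{2r}$ is the $i$th term of (3).

By (2), $h_*\lesssim\max_ih_i\lesssim h_0$. Choose a dyadic $h\in[h_*,h_0]$ with $h\asymp\max_ih_i$. Then $\Psi(h)\asymp h^{2r}$, and (13) proves (3). $\square$

**Proof of Theorem 3.** Choose $k$ with $2^{-d}\gamma<v\le\gamma$. Then (3) gives the upper bound in (4). For the lower bound, apply Proposition 3(i) at $h_*$ and at $h_0$, noting that $b/\gamma\le h_0^{2r}$ by (2).

Without swapping, Proposition 3(ii) and $w\le1$ give, for every $k$ and every dyadic $h\in[h_*,h_0]$,
$$\mathcal R^{\rm ns}(\mathrm{TQMA}(k),\gamma)\gtrsim\min\{h^{2r},\Psi^{\rm ns}(h)\},\qquad \Psi^{\rm ns}(h)=\frac1{\gamma Nh^d}+\frac b\gamma .$$
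For $k=0$, Proposition 2 and Lemma 2 give the upper bound $C(h^{2r}+\Psi^{\rm ns}(h))$, with $n\le n_0$ handled as before. By (2), we may choose $h$ in this range with $h^{2r}\asymp(\gamma N)^{-\beta}+b/\gamma$. Then $\Psi^{\rm ns}(h)\asymp h^{2r}$, which proves (5). $\square$
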